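# Learning Latent Bandits and Latent MDPs in Polynomial Time without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent Markov decision process, each interaction takes place in one of $M$ unknown MDPs, and the learner is never told which. Known methods either assume that the MDPs are separated or well conditioned, or pay a cost exponential in $M$ or in the horizon. We give an algorithm whose *running time* and sample size are polynomial in all parameters, provided only that each hidden MDP is played for at least two episodes. For latent bandits, this means at least two pulls per user. The algorithm builds a simulator that is accurate in total variation under every policy, except on runs where it reports failure. A policy that makes it fail often is used to repair it, and only polynomially many repairs can occur. As special cases, we obtain polynomial-time density estimation for single-topic document models and for arbitrary mixtures of identity-covariance Gaussians. The best bounds we know of for the Gaussian problem are quasi-polynomial.

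## 1 Introduction

In a *latent Markov decision process* (LMDP), a hidden *context* is drawn from an unknown distribution on $M$ values. The context determines an MDP, in which the learner plays $N$ episodes of $H$ steps. A new context is then drawn, and the process repeats. The learner wants a model that predicts the outcome of an entire interaction, including under policies that adapt to what they have seen.

This describes a recommender serving users of unknown types, and an agent in meta-reinforcement learning that has a few attempts at each task. With one step per episode it is the *latent bandit* problem (Kwon et al., 2022). With a single action it contains several classical mixture models; see Table 1.

| Model | Context | One episode | Parameters |
|---|---|---|---|
| Latent MDP | task | a trajectory | any $H$, $N\ge2$ |
| Latent bandit | user type | a pull | $H=1$ |
| Single-topic documents | topic | a word | one action, $H=1$ |
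| Gaussian mixture in $\mathbb R^d$ | component | a noisy copy of the sample | one action, $H=d$, $N=2$ |

*Table 1: Four instances of the same learning problem.*

Efficient algorithms are known when contexts are easy to tell apart or when certain moment matrices are well conditioned. Without such assumptions, the individual contexts may be impossible to recover. One can still try to track the posterior over contexts in an estimated basis. The difficulty is that every change of basis can multiply the error, so the error may grow exponentially over an interaction.

We remove this growth without any assumption on the contexts. Our simulator fits the whole path of posteriors at once, by least squares. A good fit certifies its predictions. A bad fit leaves a residual, which we turn into a new experiment that improves the basis.

### 1.1 Contributions

Our results fall into three parts.

1. **Latent MDPs and Latent Bandits.** With $S$ states, $A$ actions and $N\ge2$, we learn a simulator that is $\varepsilon$-accurate for a given policy in time $\mathrm{poly}(M,S,A,H,N,1/\varepsilon)$; see Theorem 9.
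   - **Comparison:** For latent bandits, Kwon et al. (2022) use $\mathrm{poly}(A)+\mathrm{poly}(M,N)^{\min(M,N)}$ interactions. To our knowledge, ours is the first polynomial-time learner for either model without separation or rank conditions.
   - **Many Policies:** The algorithm handles any adaptively chosen stream of policies in polynomial time per policy. Its total number of real interactions does not depend on the length of the stream.
   - **Control:** Finding a near-optimal policy reduces in polynomial time to planning in the simulator; see Corollary 10.

2. **Density Estimation for Mixtures.**
   - **Discrete Mixtures:** We learn single-topic document models in polynomial time. We do the same for mixtures of product distributions or Markov chains observed in pairs; see Corollary 11.
   - **Gaussian Mixtures:** We learn any mixture of $M$ Gaussians $\mathcal N(\mu_m,I_d)$ in time $\mathrm{poly}(M,d,1/\varepsilon)$, with no condition on the means or weights; see Theorem 12. Diakonikolas and Kane (2020) need time $\mathrm{poly}(d)\,(M/\varepsilon)^{O(\log^2M)}$.

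3. **Experiments from Residuals.** Query learners for low-rank sequence models enlarge their basis using individual histories. We cannot, since a history may have exponentially small probability. We show that least-squares residuals define an experiment that serves the same purpose and can be run on ordinary interactions; see Proposition 8.

These results have limits. The learner is improper: it outputs a simulator and does not recover the $M$ components. It does not make planning easy, and exact planning in a known LMDP is PSPACE-hard (Steimle et al., 2021). The degree of our polynomial is large.

### 1.2 Related Work

With one episode per context, Kwon et al. (2021) showed that finding a near-optimal policy can require $\Omega((SA/M)^M)$ episodes, and Kwon et al. (2024) gave an upper bound exponential in $M$. Polynomial sample bounds are known under separation (Brunskill and Li, 2013; Chen et al., 2024) or under rank conditions on short tests (Chen et al., 2023). For latent bandits, Kwon et al. (2022) correlate two pulls to estimate the span of the reward distributions, and then match high-order moments. We use the same correlation idea, applied to whole experiments.

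The closest techniques come from query learning, in the tradition of Angluin (1987). Kakade et al. (2023) and Liu and Moitra (2025) learn low-rank sequence distributions from conditional queries, and the latter control error growth by convex projections. Golowich et al. (2025) learn models of low logit rank from logit queries. We owe two ideas to that line of work: fitting coefficients along a whole history by a convex program, and enlarging a basis until an elliptical potential is exhausted. Those algorithms query the model at a chosen prefix, which our setting does not permit. The potential itself is standard (Abbasi-Yadkori et al., 2011). Predictors that report their own ignorance go back to Li et al. (2008).

For single-topic models, spectral methods need linearly independent topics (Anandkumar et al., 2012), while recovering arbitrary topics takes exponentially many samples in $M$ (Rabani et al., 2014). Vandermeulen and Scott (2019) study identifiability from grouped samples. For product mixtures observed *without* pairing, a polynomial-time learner would also learn decision trees under the uniform distribution (Feldman et al., 2008).

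For identity-covariance Gaussian mixtures, quasi-polynomial algorithms were given by Diakonikolas and Kane (2020) and Gatmiry et al. (2024). Polynomial time was achieved by Liu and Li (2022) for means separated by about $(\log M)^{1/2+c}$, and by Diakonikolas and Kane (2024) for means in a ball of radius $O(\sqrt{\log M})$. Both of these repeatedly compress moment tensors to $M$ dimensions. Our experiments replace the moments and are constructed adaptively.

## 2 Preliminaries

There are at most $M$ contexts, with unknown weights $w_m>0$ summing to one. Context $m$ has an unknown kernel $T_m(s'\mid h,s,a)$ for the steps $h\in[H]$. Every episode starts in a fixed state. Random initial states and finitely valued rewards can be encoded in the states.

In a **trial**, a fresh context is drawn and the learner plays $N\ge2$ episodes in it. Let $n=NH$. A **transcript** is a sequence $x=(a_1,s_1,\dots,a_t,s_t)$ of actions and resulting states. It is **complete** if $t=n$. A **policy** $\pi$ is a subroutine that draws the next action given the transcript.

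Let $\pi(x)$ be the product of the action probabilities along $x$. Let $\phi(x)$ be the vector whose $m$-th entry is the product of the transition probabilities along $x$ in context $m$. Vectors indexed by contexts are multiplied entrywise. They form a space $\mathcal H$ of dimension at most $M$, with
$$\mathbb E_wf=\sum_mw_mf(m),\qquad \langle f,g\rangle=\mathbb E_w[fg].$$
In particular, $|f(m)|\le\|f\|/\sqrt{w_m}$. All other vectors carry the Euclidean norm, and $*$ denotes the adjoint. With $P(x)=\mathbb E_w\phi(x)$, a trial under $\pi$ has law $P^\pi(x)=\pi(x)P(x)$.

**Definition 1 (Simulator).** A simulator is a randomized procedure that answers actions with states and may *halt* at any time with output $\bot$. Under a policy $\pi$, we write $\hat P^\pi$ for the law of its output, which is a complete transcript or $\bot$. We put $\mathrm{halt}(\pi)=\hat P^\pi(\bot)$.

Running time counts arithmetic operations on reals (including square roots), elementary random draws, and calls to policies. For $\varepsilon,\delta\in(0,1/2)$ and a sufficiently large absolute constant $C_0$, we fix
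$$\kappa=\frac{16\,nSAM}{\varepsilon},\qquad R=\Big\lceil C_0\,\kappa\ln\frac\kappa\delta\Big\rceil,\qquad \lambda=\frac1{\kappa^4R},\qquad U=\kappa\sqrt{2R}.\tag{1}$$

## 3 Probes and Their Moments

The learner never sees a vector of $\mathcal H$. It can, however, estimate inner products between the vectors that describe short experiments.

### 3.1 Blocks

Split the $N$ episodes into two **blocks** of $\lfloor N/2\rfloor$ episodes, followed by a third block of one episode if $N$ is odd. Any block fits twice into a trial.

Represent each block by a layered graph. It has a root and, for each step of the block, one node per state. There is an edge $e=(v,a,v')$ for each action $a$ and each pair of nodes in consecutive layers. Let $D_e(m)$ be the probability, in context $m$, that action $a$ leads from $v$ to $v'$. When a new episode begins, this transition is taken from the start state. Thus
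$$0\le D_e\le1,\qquad \sum_{v'}D_{(v,a,v')}=\mathbf 1,\qquad \phi(x)=\prod_{e\in x}D_e .$$
Over all blocks there are $nS$ non-root nodes and at most $nS^2A$ edges.

### 3.2 Probes

**Definition 2 (Probe and Signature).** A probe at a node $v$ of depth $t$ is a randomized procedure that plays the first $t$ steps of the block and outputs a number in $[-U,U]$. The output must be zero unless these steps end at $v$. Its signature is the vector $b\in\mathcal H$, where $b(m)$ is the expected output in context $m$.

Each root holds one probe, which outputs $1$. Every other node holds between $1$ and $R$ probes. Let $B_v$ be the matrix whose columns are the signatures at $v$.

A probe at $v$ extends along $e=(v,a,v')$ as follows: run it, play $a$, and keep its output only if $v'$ is reached. By the Markov property, this multiplies its signature by $D_e$.

### 3.3 Estimating Moments

We need two kinds of moments. First, for $e=(v,a,v')$ define
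$$W_e(c';c)=B_{v'}c'-D_eB_vc .$$
The Gram matrix $W_e^*W_e$ measures how well a combination at $v'$ matches the extension of a combination at $v$.

Second, suppose $e$ lies in block $j$, and let $z=(z_1,\dots,z_{j-1})$ list one final node from each earlier block. Define the multilinear form
$$\Lambda_{z,e}(c^1,\dots,c^{j-1},c)=\mathbb E_w\big[(B_{z_1}c^1)\cdots(B_{z_{j-1}}c^{j-1})\,D_eB_vc\big].$$

**Definition 3 (Accurate Estimates).** Square matrices $F_e$ and forms $\hat\Lambda_{z,e}$ are accurate if, for all $e$ and $z$,
$$W_e^*W_e+\tfrac{\lambda^2}4I\ \preceq\ F_e^{\top}F_e\ \preceq\ W_e^*W_e+\lambda^2I,\qquad \|\hat\Lambda_{z,e}-\Lambda_{z,e}\|_F\le\tfrac{\lambda^2}8.\tag{2}$$

**Lemma 4 (Moments Can Be Estimated).** *With probability at least $1-\delta/(3R)$, accurate estimates can be computed using $\mathrm{poly}(\kappa,R)$ trials, probe executions and arithmetic operations.*

The proof is in Appendix A. It is the only place where we use $N\ge2$ to run a block twice.

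## 4 A Simulator That Checks Itself

### 4.1 A First Attempt

Suppose that the simulator has drawn edges $e_1,\dots,e_t$ in the current block, with probabilities $q_1,\dots,q_t>0$, visiting nodes $v_0,\dots,v_t$. The vectors it needs to track are the likelihood ratios
$$\rho_0=\mathbf 1,\qquad q_i\rho_i=D_{e_i}\rho_{i-1}.\tag{3}$$

A natural plan is to maintain $B_{v_i}c_i\approx\rho_i$ and to compute $c_i$ from $c_{i-1}$ by regression. But the coefficients may grow by a constant factor at every step, and they multiply the estimation errors. We therefore allow every new observation to revise all earlier coefficients.

### 4.2 Fitting the Whole Path

With $c_0=1$ fixed, consider
$$J=\min_{c_1,\dots,c_t}\ \sum_{i=1}^t\big\|F_{e_i}(q_ic_i;\,c_{i-1})\big\|^2 .\tag{4}$$
The $q_i$ are already known, so this is linear least squares. By (2), the minimizer is unique.

**Algorithm 1: The simulator.** For each block $j$, start at its root with $t=0$ and $c_0=1$, and repeat the following until the block ends.

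1. Receive an action $a$. For every node $v'$ in the next layer, compute the score
$$\tilde q(v')=\hat\Lambda_{z,(v_t,a,v')}(c^1,\dots,c^{j-1},c_t).$$
2. Draw the next node with probability proportional to the positive part $\tilde q_+$, or uniformly if $\tilde q_+=0$. Increase $t$ by one, and record the edge $e_t$ and its probability $q_t$.
3. Solve (4), replacing all of $c_1,\dots,c_t$. If $J>4\lambda^2$, halt.

At the end of the block, store its final node as $z_j$ and its final coefficient vector as $c^j$.

### 4.3 Soundness

Call a transcript **live** if each of its steps has positive probability in Step 2 and passes the check in Step 3. Let $Q(x)$ be the product of these probabilities. Then $\hat P^\pi(x)=\pi(x)Q(x)$ for every complete live $x$.

**Proposition 5 (Accurate Unless It Halts).** *If the estimates are accurate, then for every policy $\pi$,*
$$\sum_{x\text{ complete and live}}\pi(x)\,|Q(x)-P(x)|\le\frac\varepsilon4 .$$
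*Consequently, $\mathrm{TV}(\hat P^\pi,P^\pi)\le\mathrm{halt}(\pi)+\varepsilon/4$.*

This holds for any choice of probes. On a live transcript, the fitted path satisfies (3) up to small local errors. These errors are carried forward by the *true* kernels, which are stochastic and do not enlarge them in $\ell_1$. The proof is in Appendix B.

## 5 Repairing the Simulator

It remains to make halting rare. We measure the quality of the probes at $v$ by
$$\Sigma_v=\lambda^2I+B_vB_v^*,\qquad |f|_v^2=\langle f,\Sigma_v^{-1}f\rangle,$$
and overall progress by
$$\Phi=\sum_{v\text{ non-root}}\ln\det(\lambda^{-2}\Sigma_v).$$
Adding a probe with signature $b$ at $v$ raises $\Phi$ by $\ln(1+|b|_v^2)$. These quantities appear only in the analysis.

### 5.1 From Residuals to Probes

Fix a simulator and a policy $\pi$. Suppose that a run halts at depth $\tau$ of some block. Using the last solution of (4), define its scaled residuals
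$$\beta_i=\frac\lambda J\,F_{e_i}(q_ic_i;\,c_{i-1}),\qquad i=1,\dots,\tau .$$
Since $J>4\lambda^2$, we have $\|\beta_i\|\le\lambda/\sqrt J<1/2$.

For every edge $e$, draw two independent uniform sign vectors $\sigma_e^+,\sigma_e^-$, with one entry per row of $F_e$. They are drawn once per repair and then fixed. If the run visits $v$ at depth $t\in[1,\tau]$ of the block in which it halts, let
$$g_v=\kappa\Big(q_t\langle\sigma^+_{e_t},\beta_t\rangle+\mathbf 1[t<\tau]\,\langle\sigma^-_{e_{t+1}},\beta_{t+1}\rangle\Big).\tag{5}$$
In all other cases let $g_v=0$. Since $F_e$ has at most $2R$ rows, $|g_v|\le U$.

**Definition 6 (Repair Probe).** The repair probe at a node $v$ of depth $t$ runs the simulator under $\pi$, with one change: the first $t$ transitions of the block of $v$ are taken from the real environment. Their probabilities $q_i$ are still computed as in Algorithm 1. All earlier blocks and later steps are simulated. The probe outputs $0$ if a real transition has $q_i=0$, and $g_v$ otherwise.

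A repair probe stores the policy, the signs and the numerical estimates of one simulator. It never calls an older probe, so it runs in polynomial time.

**Lemma 7 (Signature of a Repair Probe).** *The repair probe at a node $v$ of depth $t$ has signature $b_v=\mathbb E[g_v\rho_t]$. The expectation is over a fully simulated run, and the integrand is zero when $g_v=0$.*

This identity is exact, however inaccurate the simulator may be.

### 5.2 Every Repair Is Likely to Make Progress

**Proposition 8 (Progress).** *Suppose that the estimates are accurate and $\mathrm{halt}(\pi)\ge\varepsilon/4$. Add the repair probe to every non-root node. With probability at least $1/12$ over the signs, $\Phi$ increases by at least $\ln2$.*

The true ratios satisfy (3) exactly. So a large value of (4) means that the probes represent these ratios poorly. The normal equations turn this into an inequality that is *linear* in the ratios and holds on *every* halting run. Averaging it therefore involves no cancellation, and Lemma 7 converts the average into signatures. Both statements are proved in Appendix C.

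### 5.3 The Overall Algorithm

**Algorithm 2: The learner.** Give every non-root node one probe that outputs $0$, and estimate the moments. On the $j$-th request, which consists of a policy $\pi$, do the following.

1. Run the simulator $\lceil8\varepsilon^{-2}\ln(12j^2/\delta)\rceil$ times under $\pi$.
2. If at most an $\varepsilon/2$ fraction of the runs halt, answer **certified**.
3. Otherwise, abort if the non-root nodes already hold $R$ probes. If they do not, add the repair probes, estimate all moments again from fresh trials, and answer **repaired**.

**Theorem 9 (Polynomial-Time Learning).** *Consider any LMDP with $N\ge2$ and any adaptively chosen sequence of requests. With probability at least $1-\delta$, all of the following hold.*

- *(a) Every simulator held by Algorithm 2 satisfies the conclusions of Proposition 5 for all policies.*
- *(b) Whenever a policy $\pi$ is certified, the current simulator satisfies $\mathrm{TV}(\hat P^\pi,P^\pi)\le\varepsilon$.*
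- *(c) The algorithm makes fewer than $R$ repairs and never aborts.*

*The total number of trials is $\mathrm{poly}(M,S,A,H,N,1/\varepsilon,\log(1/\delta))$. The time for request $j$ is polynomial in these parameters and $\log j$. Drawing a run and evaluating $Q(x)$ also take polynomial time.*

The proof is in Appendix D. To learn the law of one policy, submit it until it is certified.

### 5.4 Planning

Let the reward of a complete transcript lie in $[0,1]$. In the simulator, give $\bot$ reward $1$, following the optimistic rule of Brafman and Tennenholtz (2002).

**Corollary 10 (Reduction to Planning).** *Suppose that a planner, given a simulator, returns a policy whose simulated value is within $\alpha$ of the best in a class $\Pi$. Then at most $R$ planner calls and polynomial additional time give, with probability at least $1-\delta$, a policy whose true value is within $\alpha+2\varepsilon$ of the best in $\Pi$.*

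The proof is also in Appendix D. Together with the lower bound of Kwon et al. (2021), it shows that Theorem 9 cannot hold for $N=1$.

## 6 Density Estimation for Mixtures

With one action there is only one policy, and a trial is an ordinary sample. Theorem 9 then gives the following directly.

**Corollary 11 (Discrete Mixtures).** *The following distributions over an alphabet of size $S$ can be learned to total variation $\varepsilon$ in polynomial time, by a hypothesis that can be both sampled and evaluated:*

- *(a) documents of $N\ge2$ words drawn independently from one of $M$ topics;*
- *(b) pairs of length-$H$ sequences drawn independently from the same component of a mixture of $M$ product distributions or Markov chains.*

For Gaussians, we can create the pairs ourselves by the standard cloning device (see, e.g., Brennan et al., 2018). If $X\sim\mathcal N(\mu,I)$ and $Z\sim\mathcal N(0,I)$ are independent, then $X+Z$ and $X-Z$ are independent draws from $\mathcal N(\mu,2I)$.

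**Theorem 12 (Gaussian Mixtures).** *Let $f$ be the density of $\sum_{m=1}^Mw_m\mathcal N(\mu_m,I_d)$, with arbitrary means and weights. Using $\mathrm{poly}(M,d,1/\varepsilon)$ samples and time, one can construct a polynomial-time sampler and a polynomial-time computable function $\hat f$. With probability at least $9/10$, the law of the sampler is within total variation $\varepsilon$ of $f$, and $\|\hat f-f\|_1\le\varepsilon$.*

Here rounding and evaluating $\exp$ also count as unit operations. The proof is in Appendix E. A linear change of variables extends the result to any known, nonsingular common covariance.

## Appendix A. Proof of Lemma 4: Estimating the Moments

Run several probes in disjoint episodes of one trial, with independent internal randomness. Given the context, their outputs are independent. The product of the outputs therefore has mean equal to $\mathbb E_w$ of the product of the signatures.

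Up to sign, an entry of $W_e^*W_e$ is such a mean for two probes from one block. A coefficient of $\Lambda_{z,e}$ is such a mean for at most three probes from different blocks. In both cases the probes fit into one trial, and the product is bounded by $U^3$ in absolute value.

There are at most $nS^2A(4R^2+S^2R^3)$ numbers to estimate. By Hoeffding's inequality and a union bound, $\mathrm{poly}(\kappa,R)$ trials estimate all of them to within $\eta=\lambda^2/(8R^2)$, with probability at least $1-\delta/(3R)$.

On this event, each form has Frobenius error at most $R^{3/2}\eta\le\lambda^2/8$. The symmetric estimate $\hat G_e$ of $W_e^*W_e$ has operator-norm error at most $2R\eta\le\lambda^2/4$. A Cholesky factorization $F_e^\top F_e=\hat G_e+\frac{\lambda^2}2I$ then satisfies (2). If this matrix is not positive definite, the estimation has failed and we abort. ∎

## Appendix B. Proof of Proposition 5: Soundness

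Put
$$\zeta_m=nS\min\Big\{\frac{2\lambda}{\sqrt{w_m}},\ 8R\kappa\Big\},\qquad \theta=2\lambda nS\sqrt M .$$

**Step 1: One block.** Fix a live transcript $y$ consisting of whole blocks, possibly none. Let $x'=(e_1,\dots,e_t)$ lie in the next block, with $yx'$ live. Let $c_1,\dots,c_t$ be the minimizer computed at $yx'$, and put
$$\alpha_i=(q_ic_i;\,c_{i-1}),\qquad \xi_i=W_{e_i}\alpha_i=q_iB_{v_i}c_i-D_{e_i}B_{v_{i-1}}c_{i-1}.$$
From $J\le4\lambda^2$ and (2),
$$\|\xi_i\|\le2\lambda,\qquad \|\alpha_i\|\le4.\tag{6}$$
The entries of $W_{e_i}$ are bounded by $U$, so also $|\xi_i(m)|\le4\sqrt{2R}\,U=8R\kappa$. Hence $|\xi_i(m)|\le\zeta_m/(nS)$. Although $\xi_i$ depends on all of $x'$, this bound does not.

Define $\psi'(x')=q_1\cdots q_t\,B_{v_t}c_t$. Telescoping gives
$$\psi'(x')-\phi(x')=\sum_{i=1}^tq_1\cdots q_{i-1}\ \xi_i\ D_{e_{i+1}}\cdots D_{e_t}.$$

Take absolute values at coordinate $m$, insert the bound on $\xi_i$, and sum over $x'$ with weights $\pi(x'\mid y)$. In the $i$-th term:

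- the steps after $i$ sum to at most one, because the true kernels are stochastic;
- step $i$ contributes a factor of at most $S$;
- the steps before $i$ sum to at most one, because their weights are the simulator's probabilities.

Therefore, for each $t$,
$$\sum_{x':\ |x'|=t,\ yx'\text{ live}}\pi(x'\mid y)\,\big|\psi'(x')-\phi(x')\big|(m)\le\zeta_m.\tag{7}$$

**Step 2: Several blocks.** For live $x$, let $\psi(x)$ be the entrywise product of the vectors $\psi'$ of its blocks. We have
$$|\psi\psi'-\phi\phi'|\le|\psi-\phi|\,|\psi'|+\phi\,|\psi'-\phi'|.$$
By (7), the weighted sum of $|\psi'|(m)$ is at most $1+\zeta_m$. So appending a block turns a total error $E$ into at most $E(1+\zeta_m)+\zeta_m$. There are at most three blocks, and thus
$$\sum_{x\text{ live},\,|x|=t}\pi(x)\,\mathbb E_w|\psi(x)-\phi(x)|\le\sum_mw_m\big(3\zeta_m+3\zeta_m^2+\zeta_m^3\big).$$

We have $\sum_mw_m\zeta_m\le\theta$ and $\sum_mw_m\zeta_m^2\le\theta^2$. By (1), $\zeta_m\le R\kappa^2/2$ and $\theta\le\varepsilon/(8\kappa^3R)$. Hence $\sum_mw_m\zeta_m^3\le\theta$, and the right side is at most $7\theta$.

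**Step 3: The scores.** For live $x$ and a next edge $e=(v,a,v')$, the exact form satisfies
$$Q(x)\,\Lambda_{z,e}(c^1,\dots,c^{j-1},c_t)=\mathbb E_w[\psi(x)D_e],$$
whereas $P(xe)=\mathbb E_w[\phi(x)D_e]$. Since $\sum_{v'}D_e=\mathbf 1$, the absolute differences sum over $v'$ to at most $\mathbb E_w|\psi(x)-\phi(x)|$.

Replacing $\Lambda$ by $\hat\Lambda$ changes a score by at most $\lambda^2/8$ times the product of the norms of its arguments. By (6), each argument is either $c_0=1$ or has norm at most $4/q$, where $q$ is the probability of the last step taken in its block.

After multiplication by $Q(x)$, at most three step probabilities cancel. Each cancellation costs a factor of $S$ when we sum over $x$. Summing also over $v'$, the total change is at most $S(4S)^3\lambda^2/8\le\lambda\le\theta$. So for every length $t<n$,
$$\sum_{x\text{ live},\,|x|=t}\pi(x)\sum_a\pi(a\mid x)\sum_{v'}\big|Q(x)\tilde q(v')-P(xe)\big|\le8\theta.\tag{8}$$

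**Step 4: Normalization.** Fix $x$ and $a$, and let $\Delta$ be the innermost sum in (8). Passing to $\tilde q_+$ does not increase it. The distribution $q$ used by the simulator satisfies $\|q-\tilde q_+\|_1=|1-\|\tilde q_+\|_1|$. Since $\sum_{v'}P(xe)=P(x)$,
$$\sum_{v'}\big|Q(x)q(v')-P(xe)\big|\le\Delta+Q(x)\big|1-\|\tilde q_+\|_1\big|\le2\Delta+|Q(x)-P(x)|.$$

Let $d_t$ be the sum of $\pi(x)|Q(x)-P(x)|$ over live $x$ of length $t$. Then $d_0=0$ and $d_{t+1}\le d_t+16\theta$, so $d_n\le16n\theta\le\varepsilon/4$.

Finally, total variation is the sum of the positive parts of $\hat P^\pi-P^\pi$. This is at most $\mathrm{halt}(\pi)+d_n$. ∎

## Appendix C. Analysis of a Repair (Section 5)

### C.1 Proof of Lemma 7: Signature of a Repair Probe

Consider a run with $g_v\ne0$. It visits $v$, and $q_1,\dots,q_t>0$. When the probe is executed in context $m$, the probability of this run has the same factors as in a full simulation, except that $q_i$ is replaced by $D_{e_i}(m)$ for $i\le t$. By (3), the ratio of the two probabilities is $\rho_t(m)$. Summing over runs proves the claim. ∎

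### C.2 Proof of Proposition 8: Progress

**Step 1: Ridge coordinates.** For a non-root node $v$, let
$$C_v=B_v^*\Sigma_v^{-1},\qquad L_v=I-B_vC_v=\lambda^2\Sigma_v^{-1}.$$
For every $f\in\mathcal H$,
$$\|L_vf\|^2+\lambda^2\|C_vf\|^2=\lambda^2\big\langle f,\Sigma_v^{-1}(\lambda^2I+B_vB_v^*)\Sigma_v^{-1}f\big\rangle=\lambda^2|f|_v^2.\tag{9}$$

Fix $e=(v,a,v')$. By (2), $F_e^\top F_e=W_e^*W_e+\Gamma_e^2$ for a symmetric matrix $\Gamma_e$ with $\|\Gamma_e\|\le\lambda$. Thus $F_e\alpha$ and $(W_e\alpha,\Gamma_e\alpha)$ have the same norm for all $\alpha$. It follows that there is a linear map $O_e$ of norm at most one with
$$F_e\alpha=O_e(W_e\alpha,\ \Gamma_e\alpha).$$

Define two linear maps on $\mathcal H$, the second only when $v$ is not a root:
$$Y_e^+f=O_e\big(-L_{v'}f,\ \Gamma_e(C_{v'}f;\,0)\big),\qquad Y_e^-f=O_e\big(D_eL_vf,\ \Gamma_e(0;\,C_vf)\big).$$
These maps do not depend on the run. Since $0\le D_e\le1$, equation (9) gives
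$$\|Y_e^+f\|\le\lambda|f|_{v'},\qquad \|Y_e^-f\|\le\lambda|f|_v.\tag{10}$$

**Step 2: An inequality for every halting run.** Consider a run that halts at depth $\tau$ of a block. The optimal residual in (4) is orthogonal to every change of the residual that can be produced by varying $c_1,\dots,c_\tau$. Hence, for all $c_1',\dots,c_\tau'$ and $c_0'=1$,
$$\sum_{i=1}^\tau\big\langle\beta_i,\ F_{e_i}(q_ic_i';\,c_{i-1}')\big\rangle=\lambda.\tag{11}$$

Choose $c_i'=C_{v_i}\rho_i$, so that $B_{v_i}c_i'=\rho_i-L_{v_i}\rho_i$. For $i\ge2$, equation (3) gives
$$W_{e_i}(q_ic_i';\,c_{i-1}')=-q_iL_{v_i}\rho_i+D_{e_i}L_{v_{i-1}}\rho_{i-1},$$
and therefore
$$F_{e_i}(q_ic_i';\,c_{i-1}')=q_iY^+_{e_i}\rho_i+Y^-_{e_i}\rho_{i-1}.$$

For $i=1$, the root probe represents $\rho_0$ exactly. The last term is then replaced by $O_{e_1}(0,\Gamma_{e_1}(0;1))$, whose norm is at most $\lambda$. As $\|\beta_1\|\le1/2$, equation (11) yields
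$$\sum_{i=1}^\tau\langle q_i\beta_i,\,Y^+_{e_i}\rho_i\rangle+\sum_{i=1}^{\tau-1}\langle\beta_{i+1},\,Y^-_{e_{i+1}}\rho_i\rangle\ \ge\ \frac\lambda2.\tag{12}$$

**Step 3: Averaging.** Index the maps $Y_e^\pm$ and the signs $\sigma_e^\pm$ by $\iota=(e,\pm)$. Let $v(\iota)$ be the head of $e$ for $+$ and its tail for $-$, omitting indices whose node is a root. There are at most $2nS^2A$ indices.

On a halting run, set
$$\gamma_{(e_i,+)}=q_i\beta_i\quad(1\le i\le\tau),\qquad \gamma_{(e_i,-)}=\beta_i\quad(2\le i\le\tau).$$
Set $\gamma_\iota=0$ in every other case. Define $Z_\iota=\mathbb E[\rho\,\gamma_\iota^\top]$, where $\rho$ is the ratio (3) at the node $v(\iota)$ and the expectation is over a simulated run. The matrices $Z_\iota$ do not depend on the signs.

With $p=\mathrm{halt}(\pi)$, inequality (12) gives
$$\sum_\iota\operatorname{tr}(Y_\iota Z_\iota)\ge\frac{p\lambda}2.$$
By (10), $Y_\iota\Sigma_{v(\iota)}^{1/2}$ has operator norm at most $\lambda$. Moreover, $Z_\iota$ has rank at most $M$. Hence
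$$\operatorname{tr}(Y_\iota Z_\iota)\le\lambda\sqrt M\,\big\|\Sigma_{v(\iota)}^{-1/2}Z_\iota\big\|_F .$$
The Cauchy–Schwarz inequality over $\iota$ now gives
$$\sum_\iota\big\|\Sigma_{v(\iota)}^{-1/2}Z_\iota\big\|_F^2\ \ge\ \frac{p^2}{8MnS^2A}.\tag{13}$$

**Step 4: The random signs.** By (5) and Lemma 7, the new signature at $v$ is
$$b_v=\kappa\sum_{\iota:\,v(\iota)=v}Z_\iota\sigma_\iota .$$
So $\Xi=\sum_v|b_v|_v^2$ is a positive semidefinite quadratic form in independent signs. Its mean is $\kappa^2$ times the left side of (13). Using $p\ge\varepsilon/4$ and (1),
$$\mathbb E\,\Xi\ge\frac{\kappa^2\varepsilon^2}{128MnS^2A}\ge2.$$

If $K$ is the matrix of this form, then
$$\mathbb E\,\Xi^2=(\operatorname{tr}K)^2+2\sum_{i\ne j}K_{ij}^2\le3(\mathbb E\,\Xi)^2.$$
By the Paley–Zygmund inequality, $\Xi\ge\frac12\mathbb E\,\Xi\ge1$ with probability at least $1/12$. In that case $\Phi$ increases by
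$$\sum_v\ln(1+|b_v|_v^2)\ge\ln(1+\Xi)\ge\ln2.\qquad∎$$

## Appendix D. Analysis of the Overall Algorithm

### D.1 Proof of Theorem 9

Moments are estimated at most $R$ times, always from fresh trials. By Lemma 4, all estimates are accurate except with probability $\delta/3$.

By Hoeffding's inequality, the halting fraction at request $j$ is within $\varepsilon/4$ of its mean except with conditional probability $\delta/(6j^2)$. These probabilities sum to less than $\delta/3$.

When neither kind of failure occurs, part (a) is Proposition 5. A certified policy then has $\mathrm{halt}(\pi)\le3\varepsilon/4$, which gives (b). Every repair also satisfies the hypotheses of Proposition 8.

For (c), call a repair *successful* if it raises $\Phi$ by at least $\ln2$, or if those hypotheses fail. Whether they fail is determined before the signs are drawn. So each repair is successful with conditional probability at least $1/12$. By comparison with a binomial variable and the Chernoff bound, the probability of making $R-1$ repairs with fewer than $(R-1)/24$ successes is at most $e^{-(R-1)/96}\le\delta/3$.

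The potential starts at zero and never decreases. Outside the three failure events, $R-1$ repairs would therefore force
$$\Phi\ge\frac{(R-1)\ln2}{24}.$$
On the other hand, each node holds at most $R$ signatures of norm at most $U$, so
$$\Phi\le nSM\ln\Big(1+\frac{RU^2}{\lambda^2}\Big)\le\frac\kappa{16}\ln\big(1+2\kappa^{10}R^4\big).$$
Since $\ln R\le\ln(2C_0)+2\ln(\kappa/\delta)$, the two bounds contradict each other when $C_0$ is large enough. This proves (c).

A simulated run solves at most $n$ least-squares problems in at most $nR$ variables. It evaluates at most $nS$ forms, each with at most $R^3$ coefficients. Evaluating $Q(x)$ or executing a probe has the same cost. The bounds on time and trials now follow from Lemma 4. ∎

### D.2 Proof of Corollary 10

Call the planner on the current simulator and submit its output. Repeat until some policy $\hat\pi$ is certified. By Theorem 9(c), this takes at most $R$ calls.

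Let $r$ be the reward, and let $V$ and $\hat V$ denote true and simulated values. By Proposition 5, every policy satisfies
$$1-\hat V(\pi)=\sum_{x\text{ complete and live}}\pi(x)Q(x)(1-r(x))\le1-V(\pi)+\frac\varepsilon4 .$$
Together with Theorem 9(b), this gives
$$V(\hat\pi)\ge\hat V(\hat\pi)-\varepsilon\ge\sup_{\pi\in\Pi}\hat V(\pi)-\alpha-\varepsilon\ge\sup_{\pi\in\Pi}V(\pi)-\alpha-\frac{5\varepsilon}4.\qquad∎$$

## Appendix E. Proof of Theorem 12: Gaussian Mixtures

Let $\varepsilon'=\varepsilon/120$, and let $\nu$ be the standard Gaussian density on $\mathbb R^d$. From each sample $X$, form $(Y,Y')=(X+Z,X-Z)$ with a fresh $Z\sim\nu$. Given the component, the $2d$ coordinates are independent, and $Y$ and $Y'$ have the same law. The density $p$ of the pair satisfies
$$2^d\,p(x+z,\,x-z)=f(x)\,\nu(z).\tag{14}$$

**Step 1: Rounding.** Cut each axis into cells of width $\gamma=\varepsilon'/(2d)$. Let $p_\gamma$ be obtained by averaging $p$ over each resulting box.

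For a univariate Gaussian density $g$ of variance $2$, averaging over cells changes $g$ by at most $\gamma\int|g'|\le\gamma$ in $L_1$. Summing over coordinates and averaging over components gives $\|p-p_\gamma\|_1\le\varepsilon'$.

**Step 2: A finite alphabet.** Put $\eta=\varepsilon'/(4d)$. By Chebyshev's inequality, all but $\eta$ of the mass of each coordinate lies in at most $K=M(2\sqrt{2/\eta}/\gamma+2)$ cells.

Draw $m_0=\lceil K/\eta\rceil$ preliminary copies of $Y$. For each coordinate, keep the cells that they hit, and merge all other cells into one overflow symbol. A cell of mass $a$ contributes $a(1-a)^{m_0}\le1/m_0$ to the expected overflow mass. Each coordinate therefore has expected overflow mass at most $2\eta$. The expected probability that a pair contains any overflow symbol is at most $4d\eta=\varepsilon'$.

**Step 3: Learning.** Given the kept cells, a rounded pair is *exactly* a trial of an LMDP with $A=1$, $H=d$, $N=2$ and $S=m_0+1$. Apply Theorem 9 with accuracy and failure probability both equal to $\varepsilon'$.

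For each complete live transcript without overflow, spread its probability uniformly over its box. This defines a polynomial-time computable sub-density $\hat p$. If the learner aborts, put $\hat p=0$.

When learning succeeds, $\|\hat p-p_\gamma\|_1$ is at most $2\varepsilon'$ plus the overflow probability. In every case $\|\hat p-p\|_1\le2$. Hence
$$\mathbb E\|\hat p-p\|_1\le\varepsilon'+2\varepsilon'+\varepsilon'+2\varepsilon'=\frac\varepsilon{20}.$$

**Step 4: The two outputs.** The sampler runs the simulator, draws $(Y,Y')$ uniformly from the resulting box, and returns $(Y+Y')/2$. On a halt or an overflow, it returns an arbitrary point. Its total variation distance from $f$ is at most $\int(p-\hat p)_+\le\|\hat p-p\|_1$.

For the function, draw one $z_0\sim\nu$ and set
$$\hat f(x)=\frac{2^d\,\hat p(x+z_0,\,x-z_0)}{\nu(z_0)}.$$
By (14) and a change of variables, $\mathbb E_{z_0}\|\hat f-f\|_1=\|\hat p-p\|_1$.

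By Markov's inequality, each output has error greater than $\varepsilon$ with probability at most $1/20$. A union bound completes the proof. ∎
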